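\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Pfil}{\mathbb{P}_{\mathrm{fil}}}
\newcommand{\Pfor}{\mathbb{P}_{\mathrm{for}}}
\newcommand{\tO}{\widetilde{O}}
\title{Unbiased Generation of Satisfiable Instances of Model RB}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Satisfiable benchmarks are usually obtained by forcing a solution into a random instance. Forcing favours instances with many solutions, while the unbiased alternative, discarding the unsatisfiable instances, needs a complete solver. In this paper we remove the bias for Model RB in polynomial time. For any fixed arity $k\ge2$, tightness and domain exponent $\alpha>0$, and any fixed density below or above the satisfiability threshold, we generate a random instance conditioned on being satisfiable, together with a uniformly random solution, up to any prescribed inverse-polynomial error in total variation. The same holds at the threshold itself if $\alpha$ is below an explicit bound, in particular if $\alpha\le 1/(k-1)$. Below the threshold, plain forcing is asymptotically unbiased exactly when $\alpha>1/(2k-1)$, the condition that Liu, Xu and Zhou met in the second moment method.
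\end{abstract}

\section{Introduction}

Random constraint satisfaction problems (CSPs) are a standard source of hard benchmarks. Incomplete algorithms have to be tested on instances known to be satisfiable, and there are two basic ways to get them \cite{AGKS}. One can \emph{filter} random instances through a complete solver. This gives the right distribution, but only at sizes that can already be solved. Or one can \emph{force} (plant) a solution. This is fast, but it weights every instance by its number of solutions.

Much work has gone into this bias. Modified forcing rules make the hidden solution harder to find \cite{AJM,JMS}. For suitably balanced CSPs below the condensation threshold, planting is quiet, and the forced and unforced laws are contiguous \cite{ACO,KZ,CKM}. For $k$-SAT, the cavity method suggests a reweighted quiet planting, whose hidden solution is not uniform \cite{KMZ}. Far above the threshold, the structure of filtered formulas has been described by comparison with forced ones \cite{CKV}; see \cite{KSV} for a related process. Model RB \cite{XL} has $n$ variables with domains of size $n^\alpha$ and constraints of arity $k$, and its benchmarks are produced by forcing \cite{XBHL}. Zhou \cite{Zhou} justified this below the threshold, for $\alpha>1/k$ and restricted tightness. The second moment estimate of Liu, Xu and Zhou \cite{LXZ} extends the justification to $\alpha>1/(2k-1)$, and they showed that the estimate fails for slower-growing domains.

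In this paper we ask whether filtered instances of Model RB can be generated without filtering. We prove that they can, for every $\alpha>0$, every tightness and every fixed density other than the threshold. At the threshold we prove it for domains that grow slowly enough. The generator starts from a forced instance and sweeps through it a constant number of times, redrawing each constraint with a probability computed from a small neighbourhood. We also show that the correction is needed. Forced and filtered instances are at total variation distance $1-o(1)$ below the threshold when $\alpha\le1/(2k-1)$, and at and just above it when $\alpha\le1/(k-1)$. To our knowledge, no efficient generator of filtered RB instances was known in any range where forcing is biased.

\section{Background and Motivations}

Fix constants $k\ge2$, $\alpha>0$, $r>0$ and $0<p<1$. Put $d=n^\alpha$, $t=rn\ln d$, $\tau=1/(1-p)$ and $r_{cr}=1/\ln\tau$. As usual, $d$, $t$ and $pd^k$ are treated as integers. There is a set $V$ of $n$ variables, each with domain $\{1,\dots,d\}$. An instance of Model RB is a list $I=(C_1,\dots,C_t)$ of independent constraints. A constraint consists of a uniformly random set of $k$ variables, its \emph{scope}, and a uniformly random set of $(1-p)d^k$ allowed tuples of values for them, its \emph{relation}. We write $\PP$ for the law of $I$ and $X=X(I)$ for the number of solutions, so that $\E[X]=d^n\tau^{-t}$.

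Xu and Li \cite{XL} located the threshold for $k\alpha>1$ and $k\ge\tau$. These conditions were later weakened as follows.

\begin{theorem}[\cite{LXZ}]
Suppose that $(2k-1)\alpha>1$ and $k\ge\tau\ln\tau/(\tau-1)$. Then $\PP[X>0]$ tends to $1$ if $r<r_{cr}$ and to $0$ if $r>r_{cr}$.
\end{theorem}

The \emph{forced} and \emph{filtered} laws are defined on pairs $(I,\sigma)$, with $\sigma$ a solution of $I$, by
\begin{equation}\label{laws}
\Pfor(I,\sigma)=\frac{\PP(I)}{\E[X]},\qquad
\Pfil(I,\sigma)=\frac{\PP(I\mid X>0)}{X(I)} .
\end{equation}
To sample $\Pfor$, choose $\sigma$ uniformly and draw $t$ independent constraints conditioned on being satisfied by $\sigma$. Under $\Pfil$, the instance is conditioned on being satisfiable and $\sigma$ is a uniform solution.

The proof of Theorem 2.1 gives $\E[X^2]\sim\E[X]^2$ for $r<r_{cr}$. By Chebyshev's inequality, $\TV(\Pfor,\Pfil)\to0$ in that range. For $(2k-1)\alpha\le1$ the ratio $\E[X^2]/\E[X]^2$ diverges \cite[Claim 5.2]{LXZ}. One purpose of slower-growing domains in \cite{LXZ} is to make satisfiable benchmarks easier to generate. It is therefore natural to ask whether the exponent $1/(2k-1)$ is a real obstacle to generating them without bias. The same question arises at and above the threshold. For $r>r_{cr}$, filtering needs $e^{\Omega(n\ln n)}$ trials on average, even with a perfect solver.

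\section{Main Results}

We first describe the generator. Let $\one$ be the all-ones assignment, and let $\nu$ be the law of a constraint conditioned on being satisfied by $\one$. Let $L$ be a large constant and $T=(k+2)L+1$.

\medskip
\emph{Step 1.} Draw $I=(C_1,\dots,C_t)$ from $\nu^t$.

\emph{Step 2.} Perform $T$ sweeps. In each sweep, for $i=1,\dots,t$ in turn, replace $C_i$ by a fresh sample of $\nu$ with probability $a_i(I)$.

\emph{Step 3.} Permute each domain independently and uniformly, and output the image of $(I,\one)$.
\medskip

To define $a_i$, call two variables adjacent if they share a scope. Let $B_i$ be the set of variables within distance $L$ of the scope of $C_i$. The \emph{neighbourhood} of $C_i$ is the variable--constraint incidence graph of the constraints that meet $B_i$. If its cycle rank exceeds $L$, put $a_i=1$. Otherwise there are two rules, in which $I-C_i$ denotes $I$ without its $i$th constraint.
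\begin{itemize}
\item If $r\ge r_{cr}$, consider the solutions of $I-C_i$ that equal $1$ outside $B_i$. Then $a_i$ is the fraction of them that satisfy $C_i$.
\item If $r<r_{cr}$, consider the assignments of $B_i$ that satisfy all constraints of $I-C_i$ with scope inside $B_i$. Let $\hat\rho_i$ be the fraction of them that satisfy $C_i$, or $1$ if there are none. Put $\delta=(1-r/r_{cr})/16$ and $\theta=d^{-\delta}$. Then $a_i$ is the point of $[1-2\theta,1]$ nearest to $(1-\theta)\tau\hat\rho_i$.
\end{itemize}
In both cases, a constraint is more likely to be kept when it removes many solutions.

\begin{theorem}\label{main1}
Let $k\ge2$, $\alpha>0$, $0<p<1$ and $r\ne r_{cr}$ be fixed. For every $A>0$ there is a constant $L$ such that the output of the generator is within total variation distance $O(n^{-A})$ of $\Pfil$. The running time is polynomial in $n$. If $\alpha\le1$, the expected running time is at most $nd^k(\ln n)^{O(1)}$.
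\end{theorem}

The last bound is the size of the instance, up to logarithmic factors. For the threshold itself, define
\begin{equation}\label{Gamma}
\Gamma(r)=\max_{0\le x\le1}\bigl\{kr(1-\tau^{-x})-x\bigr\},\qquad
\Gamma_{cr}=\Gamma(r_{cr}).
\end{equation}

\begin{theorem}\label{main2}
Let $k\ge2$ and $0<p<1$ be fixed, and let $0<\alpha<1/\Gamma_{cr}$. Then the conclusions of Theorem \ref{main1} also hold for $r=r_{cr}$.
\end{theorem}

Explicitly, $\Gamma_{cr}=kp/\ln\tau-1$ if $k\ge\tau$, and $\Gamma_{cr}=(k-1-\ln k)/\ln\tau$ otherwise. Since $1-\tau^{-x}<x\ln\tau$ for $x>0$, we have $0<\Gamma_{cr}<k-1$. Thus for $\alpha\le1/(k-1)$ the generator works at every fixed density. The table gives the actual bound $1/\Gamma_{cr}$.
\begin{center}
\begin{tabular}{llll}
$k$&$p=1/4$&$p=1/2$&$p=3/4$\\\hline
2&$1.354\cdots$&$2.258\cdots$&$4.517\cdots$\\
3&$0.622\cdots$&$0.859\cdots$&$1.537\cdots$\\
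4&$0.403\cdots$&$0.530\cdots$&$0.859\cdots$
\end{tabular}
\end{center}

Step 2 cannot be omitted when $r<r_{cr}$ and $(2k-1)\alpha\le1$, or when $r\ge r_{cr}$ and $\alpha\Gamma(r)<1$ (see Claims 5.2 and 5.3). For example, if $k=2$, $\alpha=0.8$ and $p=1/4$, then $\TV(\Pfor,\Pfil)\to1$ whenever $r_{cr}=3.476\cdots\le r<4.5$.

\section{Some Lemmas}

Throughout, $n$ is large, $c$ denotes positive constants, and $\tO$ hides powers of $\ln n$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$. The degree of a variable is the number of scopes containing it, and $e(U)$ is the number of scopes contained in $U$.

The positions $1,\dots,t$ are called \emph{slots}. Step 2 consists of \emph{moves} $j=1,\dots,Tt$. At move $j$, which visits slot $i\equiv j\pmod t$, we draw a \emph{proposal} $P_j\sim\nu$ and a uniform $\zeta_j\in[0,1]$. The proposal is put into the slot if $\zeta_j\le a_i(I)$, and is \emph{rejected} otherwise. The constraints of Step 1 count as proposals $P_{1-t},\dots,P_0$. The instance at the end of Step 2 is $I^*$.

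\begin{lemma}\label{stat}
Let $Y$ be a positive function on lists of constraints satisfied by $\one$, and let $\pi_Y$ be the probability law proportional to $\nu^t/Y$.

(a) Let $I\sim\pi_Y$, and replace $C_i$ by a fresh sample of $\nu$ with probability $a(I)$. For any number $\lambda$, the resulting law is within total variation distance $\E_{\pi_Y}|a(I)-\lambda Y(I)/Y(I-C_i)|$ of $\pi_Y$.

(b) If $Y\le X$, then $\TV(\pi_X,\pi_Y)\le\pi_Y(X\ne Y)$.

(c) Step 3 turns $\pi_X$ into $\Pfil$, and $\TV(\Pfor,\Pfil)=\TV(\nu^t,\pi_X)$.
\end{lemma}

\begin{proof}
(a) Let $I'$ be $I$ with $C_i$ redrawn, and let $0\le\varphi\le1$. The mean of $\varphi$ changes by $\E[a(I)(\varphi(I')-\varphi(I))]$. With $Y(I)/Y(I-C_i)$ in place of $a(I)$, this is proportional to $\E_{\nu}[(\varphi(I')-\varphi(I))/Y(I-C_i)]$, which vanishes by symmetry.

(b) The density of $\pi_X$ with respect to $\pi_Y$ is $(Y/X)/\E_{\pi_Y}[Y/X]$. It is at least $1$ where $X=Y$.

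(c) Both laws in (\ref{laws}) are invariant under permutations of the domains. Given $\sigma=\one$, they are $\nu^t$ and $\pi_X$.
\end{proof}

\begin{lemma}\label{scopes}
Consider $O(t)$ independent uniform scopes in (a) and (b), at most $t$ in (c) and (d), and exactly $t$ in (e).

(a) W.o.p.\ all degrees are at most $\ln^2n$.

(b) For fixed $g$, the neighbourhood of a given constraint has cycle rank at least $g$ with probability $\tO(n^{-g})$.

(c) Fix $0<s\le1$ and $r'>rs$. W.o.p.\ $e(U)\le r'|U|\ln d$ whenever $|U|\le sn$.

(d) Fix $\varepsilon>0$. Call a nonempty set $U$ \emph{dense} if at least $\varepsilon|U|\ln d/(2k)$ scopes meet it in two or more variables. There is $0<\eta<1/6$ such that, for $u\le2\eta n$, a dense set of size $u$ exists with probability at most $(u/n)^{cu\ln d}\le\min\{n^{-c\ln d},d^{-cu}\}$.

(e) Fix $0<\kappa<kr$, put $\beta(\kappa)=kr-\kappa+\kappa\ln(\kappa/kr)$, and suppose $\alpha\beta(\kappa)<1$. W.o.p.\ at least $nd^{-\beta(\kappa)-o(1)}$ variables have degree exactly $\lfloor\kappa\ln d\rfloor$.
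\end{lemma}

\begin{proof}
(a) This is the Chernoff bound.

(b) Take $g$ edges outside a breadth-first tree of the neighbourhood, together with the tree paths from their ends to the root. This is a graph of bounded size. If it has $v$ variables and $w$ constraints besides the root, then it has $v+w+g$ edges. The expected number of copies is $O(n^vt^wn^{-v-w-g})$.

(c) For $|U|=u$, the binomial variable $e(U)$ has mean at most $t(u/n)^2$. Put $y=r'n/(ru)\ge r'/(rs)>1$. The probability that $e(U)>r'u\ln d$ is at most
\[
\exp\{-r'u\ln d\,(\ln y-1+1/y)\}\le(en/u)^{-cu\ln d}.
\]
There are at most $(en/u)^u$ sets of size $u$, and $(en/u)^u\ge n$.

(d) With $x=\varepsilon u\ln d/(2k)$, the probability is at most $(en/u)^u\bigl(2ek^3ru/(\varepsilon n)\bigr)^x$. For small $\eta$ the second factor is at most $(u/n)^{x/2}$.

(e) Repeat $n/\ln^4n$ times: choose a new variable that lies in no exposed scope, and expose the scopes containing it. Until a degree above $\ln^2n$ appears, the next degree is conditionally binomial with parameters $t-o(n)$ and $k/(n-o(n))$. By Stirling's formula it equals $\lfloor\kappa\ln d\rfloor$ with probability $d^{-\beta(\kappa)+o(1)}$. The Chernoff bound completes the proof.
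\end{proof}

In Lemmas \ref{moments}--\ref{local} we assume $r<r_{cr}$ and $I\sim\PP$. We expand $X$ over sets of constraints, in the spirit of \cite{ALR}, and control the expansion by the polymer recursion of \cite{GK}.

Let $f_C(x)=\tau-1$ if the assignment $x$ satisfies $C$, and $f_C(x)=-1$ otherwise. For a set $F$ of constraints, let $V(F)$ be the union of their scopes, and let $m(F)$ be the average of $\prod_{C\in F}f_C(x)$ over all $x$. Then $m$ is multiplicative over the connected components of $F$. Given the scopes, the $f_C$ are independent and centred, so the $m(F)$ are orthogonal. Also $\E[f_C(x)^2]=\tau-1$, and $f_C$ sums to zero over the $d^k$ tuples. Hence
\begin{equation}\label{second}
\E[m(F)^2]=\E_S\prod_{C\in F}\frac{\tau-1}{1-d^{-k}}\bigl(1_{\{\text{scope of }C\subseteq S\}}-d^{-k}\bigr).
\end{equation}
Here $S$, the set where two uniform assignments agree, contains each variable independently with probability $1/d$.

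\begin{lemma}\label{moments}
Condition on the scopes.

(a) If $\tau^{e(S)}\le d^{(1-8\delta)|S|}$ for all $S$, then $\sum_{V(F)=U}\E[m(F)^2]\le(4\theta^8)^{|U|}$ for all $U$.

(b) If $|F|$ and the integer $g\ge1$ are bounded, then $\E[m(F)^{2g}]=O(d^{-g|V(F)|})$.
\end{lemma}

\begin{proof}
(a) In (\ref{second}), a constraint inside $S$ contributes $\tau-1$, and any other contributes $O(d^{-k})$. If $V(F)=U$, there are at least $|U\setminus S|/k$ constraints of the second kind. Extracting $d^{-k/2}$ from each of them bounds the sum by
\[
\sum_{S\subseteq U}d^{-|S|}\tau^{e(S)}\,d^{-|U\setminus S|/2}\bigl(1+O(d^{-k/2})\bigr)^{e(U)}.
\]
Since $8\delta\le1/2$ and $e(U)=O(|U|\ln d)$, each term is at most $(2\theta^8)^{|U|}$.

(b) Let $z_1,\dots,z_\ell$ be distinct tuples, with positive exponents $g_1,\dots,g_\ell$ of bounded sum, $s$ of which equal $1$. Then
\[
\E\prod_jf_C(z_j)^{g_j}=O(d^{-ks/2}).
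\]
Indeed, if $g_1=1$, replace $f_C(z_1)$ by its conditional mean $-\sum_{j\ge2}f_C(z_j)/(d^k-\ell+1)$. This gains a factor $O(d^{-k})$ and lowers $s$ by at most two, so the bound follows by induction.

Now write $m(F)^{2g}$ as an average over $2g$ independent uniform assignments. Let $s_v$ be the number of values that they give exactly once to $v$. A constraint $C$ sees at least $\frac1k\sum_{v\in C}s_v$ tuples exactly once. So the expectation over the relations is $O(\prod_{v\in V(F)}d^{-s_v/2})$. The $s_v$ are independent, and $s_v=s$ has probability $O(d^{-(2g-s)/2})$. Thus each variable contributes $O(d^{-g})$.
\end{proof}

Let $w(U)$ be the sum of $m(F)$ over nonempty connected $F$ with $V(F)=U$. It vanishes unless $U$ is connected and $|U|\ge2$.

\begin{lemma}\label{weights}
W.o.p., $\sum_{U\ni v,\,|U|=u}|w(U)|\le(\theta/16)^u$ for all $v$ and $u$. The same holds for each $I-C_i$.
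\end{lemma}

\begin{proof}
By Lemma \ref{scopes}(a),(c), we may assume that the degrees are at most $\ln^2n$ and that the hypothesis of Lemma \ref{moments}(a) holds. Each variable then lies in at most $(ek\ln^2n)^u$ connected sets of size $u$. So it suffices to show that $|w(U)|\le\theta^{2|U|}$ for all $U$.

Fix $A'>0$. By Chebyshev's inequality, the bound fails for some $|U|>u_0$ with probability at most $n\sum_{u>u_0}(4ek\theta^4\ln^2n)^u$. This is $O(n^{-A'})$ for a large constant $u_0$. Some set of size at most $u_0$ contains more than $e_0$ scopes with probability $\tO(n^{u_0-e_0})$, which is $O(n^{-A'})$ for a large constant $e_0$. Otherwise, each remaining $w(U)$ has boundedly many terms. By Lemma \ref{moments}(b) with $g$ large, all these terms satisfy $|m(F)|\le d^{-|V(F)|/4}$, except with probability $O(n^{-A'})$. This is enough because $\theta^2\ge d^{-1/8}$. The proof for $t-1$ constraints is the same.
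\end{proof}

\begin{lemma}\label{local}
W.o.p.\ $X>0$, and for all $i$,
\[
|\tau\hat\rho_i-1|\le\theta,\qquad \hat\rho_i=X(I)/X(I-C_i)+O(\theta^L).
\]
\end{lemma}

\begin{proof}
Assume the bounds of Lemma \ref{weights}. Let $Z(S)=\sum_{V(F)\subseteq S}m(F)$. This is $\tau^{e(S)}d^{-|S|}$ times the number of assignments of $S$ that satisfy the constraints inside $S$. For $v\in S$, put $R(S,v)=Z(S\setminus\{v\})/Z(S)$. Separating the component of $F$ that contains $v$ gives
\begin{equation}\label{rec}
\frac1{R(S,v)}=1+\sum_{v\in U\subseteq S}w(U)\prod_{j=2}^{|U|}R(S\setminus\{v_1,\dots,v_{j-1}\},v_j),
\end{equation}
where $v_1=v,v_2,\dots$ is a fixed listing of $U$. Induction on $|S|$ shows that $Z(S)>0$ and $|1/R(S,v)-1|\le\sum_{u\ge2}(\theta/8)^u\le\theta^2$.

We claim that $|R(S,v)-R(S',v)|\le\theta^\ell$ if $S$ and $S'$ agree within distance $\ell$ of $v$. This is clear for $\ell=0$. For $\ell\ge1$, a connected $U\ni v$ of size $u\le\ell$ lies in $S$ if and only if it lies in $S'$. By induction, its two products in (\ref{rec}) differ by at most $u2^u\theta^{\ell-u}$. So the reciprocals differ by at most
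\[
\sum_{2\le u\le\ell}(\theta/16)^uu2^u\theta^{\ell-u}+2\sum_{u>\ell}(\theta/8)^u\le\theta^\ell/12,
\]
which proves the claim. The same holds for $I-C_i$.

Let $S$ contain the scope of $C_i$, and let $v$ lie in that scope. The two instances have the same $Z(S\setminus\{v\})$, so
\[
Z_I(S)/Z_{I-C_i}(S)=R_{I-C_i}(S,v)/R_I(S,v).
\]
The left side is $\tau\hat\rho_i$ for $S=B_i$, and $\tau X(I)/X(I-C_i)$ for $S=V$. The lemma follows.
\end{proof}

In the remaining lemmas we assume $r\ge r_{cr}$. Let $J$ be a list of constraints satisfied by $\one$. A variable $v$ is \emph{weak} in $J$ if some assignment that differs from $\one$ exactly at $v$ violates fewer than $3\varepsilon\ln d$ constraints of $J$. It is then weak in every sublist of $J$.

\begin{lemma}\label{weak}
Let $0<\gamma<\Gamma(s)$. The following holds for a suitable $\varepsilon>0$. In a sequence of independent samples of $\nu$, give each variable $v$ of a set $U$ a fixed set $J_v$ of at least $(s-o(1))n\ln d$ positions. If $|U|\le n/\ln n$, then the probability that every $v\in U$ is weak in $J_v$ is at most $d^{-\gamma|U|}$.
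\end{lemma}

\begin{proof}
Let $D_v$ count the constraints in $J_v$ whose scope meets $U$ exactly in $v$. These constraints are distinct for distinct $v$. Under $\nu$, each tuple other than the all-ones tuple is forbidden with probability at least $p$. Take $0<z<1$ and $y=1-p+pz$. Given the scopes, $v$ is weak in its $D_v$ constraints with probability at most $d^{1+3\varepsilon\ln(1/z)}y^{D_v}$, independently for different $v$. The $x$th power of this bound is also a bound, for any $x\in[0,1]$.

The sum $\sum_vD_v$ is a sum of independent indicators, with mean at least $(ks-o(1))|U|\ln d$. Hence the required probability is at most
\[
\exp\Bigl\{|U|\ln d\,\bigl[x(1+3\varepsilon\ln(1/z))-ks(1-y^x)+o(1)\bigr]\Bigr\}.
\]
Choose $x$ to attain $\Gamma(s)$, then $z$ small, and then $\varepsilon$ small.
\end{proof}

Fix $0<\gamma<\min\{\Gamma(r),1/\alpha\}$, and an integer $b$ such that $\gamma<\Gamma(s)$ for $s=r(1-1/b)$. Take $\varepsilon$ from Lemma \ref{weak} and $\eta$ from Lemma \ref{scopes}(d). An assignment is \emph{near} if it differs from $\one$ in at most $\eta n$ variables. From now on, $Y(I)$ is the number of near solutions of $I$. The next lemma is a version of the core argument of \cite{AK,CKV}.

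\begin{lemma}\label{rigid}
Suppose that $J$ has no dense set of size at most $\eta n$, and that $W$ contains all variables weak in $J$. Suppose that each variable lies in at most $\varepsilon\ln d$ constraints of $J$ that contain another variable of $W$. Let $J'$ be a list containing all constraints of $J$, apart from at most $\varepsilon\ln d$ at each variable. Then every near solution of $J'$ equals $1$ outside $W$.
\end{lemma}

\begin{proof}
Let $x$ be a near solution and $U=\{v\notin W:x_v\ne1\}$. For $v\in U$, changing $\one$ to $x_v$ at $v$ alone violates at least $3\varepsilon\ln d$ constraints of $J$. At least $\varepsilon\ln d$ of them belong to $J'$ and avoid $W$. Since $x$ satisfies these, each contains a second variable of $U$. So $U$ is empty or dense, and therefore empty.
\end{proof}

Cut the integers into consecutive blocks of length $\lfloor t/b\rfloor$, one of which starts at $1$. The \emph{frame} of move $j$ consists of the proposals in the $b-1$ blocks preceding the block of $j$. It is contained in $(P_{j-t+1},\dots,P_{j-1})$, and there are $O(1)$ frames in all. Let $W_j$ be the set of variables weak in the frame of move $j$, and let $W=\bigcup_jW_j$. A \emph{weak pair} is a variable together with a frame in which it is weak.

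A slot \emph{meets} a variable if one of its $T+1$ proposals contains the variable. Let $G$ be the graph that joins two variables when some slot meets both. The components of the subgraph of $G$ induced by $W$ are called \emph{islands}. Each slot meets at most one island.

\begin{lemma}\label{good}
If $L$ is large, the following hold with probability $1-O(n^{-A})$.

(a) In the list of all proposals, the degrees are at most $\ln^2n$ and all neighbourhoods have cycle rank at most $L$.

(b) No $t$ consecutive proposals have a dense set of size at most $\eta n$.

(c) $|W_j|\le3nd^{-\gamma}$ for all $j$.

(d) Every island carries fewer than $L$ weak pairs.

(e) Every variable lies in $O(1)$ proposals that contain another variable of $W$.
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from Lemma \ref{scopes}. Part (c) follows from Lemma \ref{weak}, because $\binom nud^{-\gamma u}\le(e/3)^u$ for $u=\lceil3nd^{-\gamma}\rceil$.

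Next we show that no $G$-connected set of $u\le L+1$ variables carries $L$ weak pairs. Such a set can be built from one variable by adding distinct slots, the $\ell$th of which meets an earlier variable and $u_\ell\ge1$ new ones, where $\sum u_\ell=u-1$. The expected number of these configurations is $O(n^u\prod_\ell tn^{-u_\ell-1})=\tO(n)$. Condition on the slots of one configuration, and delete their proposals from the frames. Number the frames consecutively. Among any $L$ weak pairs, at least $L/b$ have frame numbers congruent modulo $b$, and these frames are pairwise equal or disjoint. By Lemma \ref{weak}, the total probability is $\tO(nd^{-\gamma L/b})$.

This gives (d). It also shows that each variable has fewer than $L$ $G$-neighbours in $W$. Finally, some two variables are met by more than $L$ common slots with probability $\tO(n^{2-L})$. This gives (e).
\end{proof}

An \emph{ideal run} is Step 2 with $a_i$ replaced by $\rho_i=Y(I)/Y(I-C_i)$. By Lemma \ref{stat}(a), its moves preserve $\pi_Y$. The \emph{stationary run} is the ideal run that starts from an independent sample of $\pi_Y$. To study it, we transfer very unlikely events from the forced law, as in \cite{CKV}.

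\begin{lemma}\label{few}
W.o.p.\ the stationary run has at most $N=nd^{-\gamma/4}$ rejections.
\end{lemma}

\begin{proof}
Apply Lemmas \ref{rigid} and \ref{good} to $J=J'=(P_{1-t},\dots,P_0)$ and $W_1$. They show that $Y\le d^{3nd^{-\gamma}}$ with $\nu^t$-probability at least $1/2$. Put $M=\lceil nd^{-\gamma/2}\rceil$ and $M'=nd^{-\gamma/3}$. Since $Y\ge1$, we get $\pi_Y\le e^{o(M)}\nu^t$.

Each of the following fails with $\nu^t$-probability $O(e^{-M})$, and so holds w.o.p.\ under $\pi_Y$.
\begin{itemize}
\item Fewer than $M$ variables are weak in $I$ (Lemma \ref{weak}).
\item There is no dense set with size between $2M$ and $2\eta n$ (Lemma \ref{scopes}(d)).
\item Any $2M$ variables meet at most $M'$ scopes. Here the failure probability is at most $n^{2M}(2ekMt/(nM'))^{M'}$.
\end{itemize}
Assume all three. Call $U$ \emph{closed} if each of its variables that is not weak lies in at least $\varepsilon\ln d$ constraints containing a second variable of $U$. A closed set of size at least $2M$ is dense. So closed sets of size at most $2\eta n$ have size below $2M$. Unions of closed sets are closed. Adding one set at a time, we see that the union of all closed sets of size at most $\eta n$ has size below $2M$.

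If $\rho_i<1$, then some near assignment violates $C_i$ only. The set where it differs from $\one$ is closed and meets the scope of $C_i$. Hence at most $M'$ slots have $\rho_i<1$.

Since $Y$ is symmetric in the constraints, the law of the number of rejections in a sweep does not depend on the order of the slots. Take the order uniformly at random. Every intermediate state has law $\pi_Y$, so w.o.p.\ all of them have the property just proved. In such a state, the $j$th move of the sweep is a rejection with conditional probability at most $M'/(t-j+1)$. These bounds sum to $O(M'\ln n)=o(N)$. The Chernoff bound, applied to each of the $T$ sweeps, completes the proof.
\end{proof}

\begin{lemma}\label{merge}
If $L$ is large, the law of $I^*$ is within total variation distance $O(n^{-A})$ of $\pi_Y$. Moreover, with probability $1-O(n^{-A})$, the generator has $\tO(nd^{-\gamma})$ rejections, and at each of its moves
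\begin{equation}\label{ruleW}
a_i(I)=\frac{\#\{\text{solutions of $I$ equal to $1$ outside $W$}\}}{\#\{\text{solutions of $I-C_i$ equal to $1$ outside $W$}\}} .
\end{equation}
\end{lemma}

\begin{proof}
Let the \emph{forced run} be the ideal run that starts from $(P_{1-t},\dots,P_0)$. Use the same $P_j,\zeta_j$ for this run, the stationary run and the generator. Assume the conclusions of Lemmas \ref{good} and \ref{few}.

The decision at move $j$ does not depend on $P_j$. So the rejected proposals of an ideal run form an initial segment of a sequence of independent samples of $\nu$. Except with probability $2n(kN/n)^{\varepsilon\ln d-1}=n^{-\omega(1)}$, no variable lies in more than $\varepsilon\ln d-1$ of the first $N$ rejected proposals of either ideal run. Assume this as well.

Call move $j$ \emph{tame} if all near solutions of the current $I-C_i$ equal $1$ outside $W_j$. At a tame move, $\rho_i=1$ unless $C_i$ meets $W_j$. Apply Lemma \ref{rigid} with $J=(P_{j-t},\dots,P_{j-1})$, $J'=I-C_i$ and $W_j$. It shows that all moves $j>t$ of the stationary run are tame. It also shows that a move of the forced run is tame if at most $N$ rejections precede it. Tame moves of the forced run can reject only in slots that meet $W$, and these slots are visited at most $T|W|\ln^2n=\tO(nd^{-\gamma})<N$ times. By induction, all moves of the forced run are tame, and it has $\tO(nd^{-\gamma})$ rejections.

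Consider a tame move at which $I$ consists of proposals. Since $|W|\le\eta n$, the ratio in (\ref{ruleW}) equals $\rho_i$. Its numerator and denominator are products over the components of $W$ in the adjacency graph of $I$. All factors cancel, except that of the component $K_0$, if any, that meets the scope of $C_i$. This component lies in an island, so $|K_0|<L$ and $K_0\subseteq B_i$. Since $|B_i|\le\eta n$, the solutions counted in the definition of $a_i$ are those equal to $1$ outside $W\cap B_i$. The same cancellation gives $a_i=\rho_i$. So the generator coincides with the forced run, and the second assertion follows.

It remains to show that the two ideal runs end in the same state. Take an initial constraint of the stationary run. The visits to its slot in sweeps $2,\dots,kL+1$ have distinct frames, and each of its $k$ variables is weak in fewer than $L$ frames. So it is replaced by the end of sweep $kL+1$. After that, both runs hold only proposals. In a slot that meets an island $K$, the value $\rho_i$ then depends only on the constraints in the slots that meet $K$.

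Fewer than $L$ frames have a weak variable in $K$, and the moves with a given frame lie in at most two sweeps. Hence in one of the last $2L$ sweeps we have $W_j\cap K=\emptyset$ throughout. In that sweep both runs accept the proposals in all slots that meet $K$, and from then on they agree in these slots. A slot that meets no island accepts its last proposal in both runs. Thus the final states coincide.
\end{proof}

By Lemma \ref{stat}(b), what is left is to exclude solutions of $I^*$ that are not near. For an assignment $y$, let $S(y)=\{v:y_v=1\}$.

\begin{lemma}\label{far}
Let $I\sim\nu^t$, let $\eta>0$ be any constant, and let $0\le N\le n^{1-c}$. W.o.p., every $y$ with $n/\ln^4n\le|S(y)|\le(1-\eta)n$ violates more than $N$ constraints. If $r>r_{cr}$, the lower bound on $|S(y)|$ can be dropped.
\end{lemma}

\begin{proof}
By Lemma \ref{scopes}(c), we may fix scopes with $e(S)\le(1-\eta/2)r|S|\ln d$ for all $|S|\le(1-\eta)n$. A constraint whose scope is not inside $S(y)$ is satisfied by $y$ with probability at most $1/\tau$. So the expected number of offending $y$ with $|S(y)|=u$ is at most
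\[
\binom nu(\tau t)^Nd^{\,n-u}\tau^{-t+(1-\eta/2)ru\ln d}
\le\binom nu(\tau t)^Nd^{-(r/r_{cr}-1)\eta n-\eta u/2}.
\]
This is at most $d^{-cn}$ if $r>r_{cr}$, and at most $d^{-cu}$ if $u\ge n/\ln^4n$.
\end{proof}

At $r=r_{cr}$ we have $\E[X]=1$, and a plain first moment cannot exclude solutions with small $S(y)$. We count only locally maximal solutions, following \cite{KKKS}, and gain from variables of low degree.

For $r\ge r_{cr}$, let $x>0$ attain the maximum in (\ref{Gamma}), and put $\kappa_0=kr\tau^{-x}<kr$. Then $\kappa_0\ln\tau\ge1$, with equality if $x<1$. It follows that $\beta(\kappa_0)+\kappa_0\ln\tau-1=\Gamma(r)$. Take $\kappa$ slightly larger than $\kappa_0$, and set
\begin{equation}\label{beta}
\beta=\beta(\kappa),\quad\beta'=\beta+\kappa\ln\tau-1,\quad D=\lfloor\kappa\ln d\rfloor,\quad q=d\tau^{-D}=\Theta(d^{\beta-\beta'}).
\end{equation}
Since $\beta(\cdot)$ is strictly decreasing, $0<\beta<\Gamma(r)$. Also $q\to0$, and $\beta'$ is as close to $\Gamma(r)$ as we wish. Under the hypotheses of Theorem \ref{main2} we have $0<\Gamma_{cr}<\min\{k-1,1/\alpha\}$. We can therefore choose $\kappa$, $\gamma$ and $\beta''$ so that
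\begin{equation}\label{choice}
\beta<\gamma<\Gamma_{cr},\qquad\beta'<\beta''<\min\{2\gamma,\,k-1,\,1/\alpha\}.
\end{equation}

\begin{lemma}\label{critical}
Let $r=r_{cr}$ and $\alpha\Gamma_{cr}<1$, assume (\ref{choice}), and let $L$ be large. With probability $1-O(n^{-A})$, the instance $I^*$ has no solution $y$ with $|S(y)|<n/\ln^4n$.
\end{lemma}

\begin{proof}
The \emph{line} of a constraint at a variable $v$ of its scope consists of the $d-1$ tuples that differ from the all-ones tuple exactly at $v$. A proposal is \emph{special} if it contains two variables of $W$. Let $\mathcal H$ record all scopes, all $\zeta_j$, the allowed tuples on all lines, and the whole relations of the special proposals. The scopes and lines determine $W$.

Let $I^\circ$ be the result of Step 2 when $a_i$ is defined by (\ref{ruleW}). It is $\mathcal H$-measurable which proposals make up $I^\circ$. By Lemma \ref{merge}, $I^\circ=I^*$ with probability $1-O(n^{-A})$, so it suffices to treat $I^\circ$. Given $\mathcal H$, the relations of the other proposals are independent. In each of them, the allowed tuples with at least two entries different from $1$ form a uniform subset, of prescribed density $(1+O(d^{1-k}))/\tau$, of all such tuples.

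Put $M=nd^{-\beta''}$. We first establish four $\mathcal H$-measurable facts, which hold with probability $1-O(n^{-A})$. We assume throughout that all degrees are at most $\ln^2n$.

(i) \emph{There are $\tO(M)$ special proposals.} Fix $\ell=\lceil M\rceil$ proposals with disjoint scopes and condition on them. Choose two variables in each, and a frame for each chosen variable. Apply Lemma \ref{weak} to these frames with the $\ell$ proposals deleted. It shows that $\ell$ disjoint special proposals exist with probability at most
\[
\binom{(T+1)t}{\ell}\bigl(O(d^{-\gamma})\bigr)^{2\ell}\le\bigl(\tO(d^{\beta''-2\gamma})\bigr)^\ell.
\]
The degree bound now gives (i).

(ii) \emph{On every line, the fraction of allowed tuples is between $(1-d^{-1/4})/\tau$ and $(1+d^{-1/4})/\tau$.} This is Hoeffding's inequality.

(iii) \emph{There is a set $V^*$ of $nd^{-\beta-o(1)}$ variables that have degree $D$ in $I^\circ$, are at mutual distance at least $3$ in $I^\circ$, and lie in no special proposal.} Apply Lemma \ref{scopes}(e) to the last $t$ proposals. They differ from $I^\circ$ in $\tO(nd^{-\gamma})$ slots. Since $\gamma>\beta$ and $\beta''>\beta$, these slots and the special proposals affect a vanishing fraction of the variables found. A greedy choice separates the rest at a polylogarithmic loss.

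For the fourth fact, fix $S\subseteq V$. If a proposal has exactly one variable outside $S$, call that variable its \emph{tip}. Define $\Psi(S)$ as a product over all proposals, taken in order. The factor is $1$ for a proposal with two or more variables outside $S$. It is $1+d^{-1/4}$ for the first proposal with a given tip, and $\tau$ in all other cases. Let $\E_S$ average over the random set that contains each variable independently with probability $1/d$.

(iv) \emph{$\E_S[\Psi(S)^2;\,|S|<n/\ln^4n]\le e^M$.} Fix $S$ of size $u<n/\ln^4n$, and expose the scopes in order, stopping if a degree exceeds $\ln^2n$. There are at most $u\ln^2n$ earlier tips. So the square of each factor has conditional mean
\[
1+O\bigl((u/n)^{k-1}(d^{-1/4}+u\ln^2n/n)\bigr)=1+O\bigl((u/n)^{k-1}/\ln^2n\bigr).
\]
The mean of $\Psi(S)^2$, restricted to the event that the degree bound holds, is thus at most $\exp\{n(u/n)^{k-1}\}$. For $u\le10n/d$ this is $e^{o(M)}$, because $\beta''<k-1$. For larger $u$ it is at most $e^u$, while $|S|=u$ has probability at most $(e/10)^u$. Markov's inequality gives (iv).

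Now fix $\mathcal H$ with these properties. Call a solution \emph{maximal} if no other solution is obtained by increasing a single variable. Increasing a variable cannot enlarge $S(y)$. So it suffices to exclude maximal solutions with $|S(y)|<n/\ln^4n$.

Fix $y$ and write $S=S(y)$. Let $\mathcal C(S)$ be the set of constraints of $I^\circ$ with at most one variable outside $S$. Whether $y$ satisfies them is determined by $\mathcal H$. By (i) and $td^{1-k}=o(M)$,
\[
\Pr[y\text{ is a solution}\mid\mathcal H]\le\tau^{-t}e^{\tO(M)}\prod_{C\in\mathcal C(S)}\tau1_{\{y\text{ satisfies }C\}} .
\]
Let $V^*(S)$ consist of those $v\in V^*$ for which neither $v$ nor any of its neighbours is in $S$. Condition on $y$ being a solution. For $v\in V^*(S)$ with $y_v\le d/2$, let $\xi_v$ be the number of larger values of $v$ that also give a solution. Its mean $\mu$ lies between $(\frac12-o(1))q$ and $(1+o(1))q$. Two tuples of a relation are negatively correlated, so $\E[\xi_v(\xi_v-1)]\le\mu^2$. Hence
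\begin{equation}\label{bonf}
\Pr[\xi_v\ge1]\ge\mu-\mu^2/2\ge q/3 .
\end{equation}
The $\xi_v$ depend on disjoint sets of constraints, and they all vanish if $y$ is maximal.

Next average over $y$ with $S(y)=S$. The coordinates outside $S$ are independent and uniform on $\{2,\dots,d\}$. By (ii), a tip shared by $j\ge1$ constraints of $\mathcal C(S)$ contributes at most $(1+d^{-1/4})\tau^{j-1}$. So the product over $\mathcal C(S)$ averages to at most $\Psi(S)$. No variable of $V^*(S)$ is such a tip, and each contributes at most $1-q/7$. Since $d^n\tau^{-t}=O(1)$, the expected number of maximal solutions in question is at most
\[
e^{\tO(M)}\,\E_S\bigl[\Psi(S)(1-q/7)^{|V^*(S)|};\,|S|<n/\ln^4n\bigr].
\]
The events $v\in V^*(S)$ are independent, each with probability $1-o(1)$. By the Cauchy--Schwarz inequality and (iv), the last display is at most
\[
e^{\tO(M)}(1-q/8)^{|V^*|/2}=\exp\bigl\{\tO(nd^{-\beta''})-nd^{-\beta'-o(1)}\bigr\}=n^{-\omega(1)}.\qedhere
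\]
\end{proof}

\section{Proof of Theorems}

\noindent\emph{Proof of Theorem \ref{main1}.} By Lemma \ref{stat}(c), we must show that the law of $I^*$ is within $O(n^{-A})$ of $\pi_X$.

First let $r<r_{cr}$. The quantities $a_i$ and $X(I)/X(I-C_i)$ are invariant under permutations of the domains. So their joint law under $\pi_X$ is the same as under $\PP(\cdot\mid X>0)$. By Lemmas \ref{scopes}(b) and \ref{local},
\[
\E_{\pi_X}\bigl|a_i-(1-\theta)\tau X(I)/X(I-C_i)\bigr|=O(\theta^L+n^{-L}).
\]
Start a second copy of Step 2 from an independent sample of $\pi_X$. By Lemma \ref{stat}(a) and the triangle inequality, its final law is within $O(t\theta^L+tn^{-L})$ of $\pi_X$.

Drive both copies with the same $P_j,\zeta_j$. We trace disagreements backwards, as in disagreement percolation \cite{BM}. Join two slots if they share a variable, counting all their proposals and their initial constraints in both copies. This graph is independent of the $\zeta_j$, and w.o.p.\ its degrees are $\tO(1)$. Call a move \emph{discordant} if it leaves different constraints in its slot in the two copies. Since $a_i\ge1-2\theta$, a discordant move $j$ has $\zeta_j>1-2\theta$. Also, just before it, the copies must differ in a slot within distance $L+1$ of the visited one. If $j>t$, the last move in that slot was discordant and lies in $[j-t,j)$.

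A difference between the final states thus yields a chain of $T$ distinct moves with $\zeta_j>1-2\theta$. There are $\tO(t)$ possible chains, so this has probability $\tO(t\theta^T)$. All the errors are $O(n^{-A})$ when $L$ is large.

Now let $r>r_{cr}$. By Lemma \ref{merge}, with probability $1-O(n^{-A})$ any solution of $I^*$ violates at most $N$ of the last $t$ proposals. By Lemma \ref{far} it is then near, so $X(I^*)=Y(I^*)$. By Lemma \ref{merge} again, $\pi_Y(X\ne Y)=O(n^{-A})$. Lemma \ref{stat}(b) gives
\begin{equation}\label{XY}
\TV(\pi_X,\pi_Y)=O(n^{-A}),
\end{equation}
and the law of $I^*$ is within $O(n^{-A})$ of both.

Finally we bound the running time. If a neighbourhood has cycle rank $g\le L$, then fixing the values of at most $g$ variables leaves a forest. Dynamic programming computes $a_i$ with $O(d^{k+g})$ arithmetic operations per constraint of the neighbourhood. So the time is polynomial. Every neighbourhood that occurs is a subgraph of the neighbourhood of the same proposal in the list of all proposals. By Lemma \ref{scopes}(a),(b), the expected cost of a move is $\tO(\sum_{g=0}^Ld^{k+g}n^{-g})$. This is $\tO(d^k)$ when $\alpha\le1$. Steps 1 and 3 cost $\tO(nd^k)$.\qed

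\medskip
\noindent\emph{Proof of Theorem \ref{main2}.} Choose the constants as in (\ref{choice}). Lemmas \ref{merge} and \ref{far} exclude solutions of $I^*$ with $n/\ln^4n\le|S(y)|\le(1-\eta)n$. Lemma \ref{critical} excludes those with smaller $S(y)$. Hence $X(I^*)=Y(I^*)$ with probability $1-O(n^{-A})$. We obtain (\ref{XY}) and conclude as for $r>r_{cr}$.\qed

\medskip
\noindent\textbf{Remark 5.1.} Without Step 2 the generator outputs $\Pfor$. The next two claims show when that is enough. In particular, the exponent $1/(2k-1)$ of \cite{LXZ} is exactly where forcing breaks down below the threshold.

\medskip
\noindent\textbf{Claim 5.2.} \emph{Let $r<r_{cr}$. Then $\TV(\Pfor,\Pfil)$ tends to $0$ if $(2k-1)\alpha>1$, and to $1$ otherwise.}

\medskip
\noindent\textbf{Claim 5.3.} \emph{If $r\ge r_{cr}$ and $\alpha\Gamma(r)<1$, then $\TV(\Pfor,\Pfil)\to1$. If $r>r_{cr}$ and $\alpha\Gamma(r)>1$, then $\TV(\Pfor,\Pfil)\to0$.}

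\medskip
For Claim 5.3 we need the Kolmogorov--Rogozin inequality \cite{Rog}. Write $Q(\xi,\lambda)=\sup_x\Pr[x\le\xi\le x+\lambda]$.

\medskip
\noindent\textbf{Theorem 5.4.} \emph{There is an absolute constant $C$ such that, for independent real random variables $\xi_1,\dots,\xi_\ell$ and $\lambda>0$,}
\[
Q\Bigl(\sum_j\xi_j,\lambda\Bigr)\le C\Bigl(\sum_j\bigl(1-Q(\xi_j,\lambda)\bigr)\Bigr)^{-1/2}.
\]

\noindent\emph{Proof of Claim 5.2.} Under both laws, $\sigma$ is a uniform solution of $I$, and $\PP[X>0]\to1$ by Lemma \ref{local}. So it suffices to compare $\PP$ with the forced instance, whose density is $Z=X/\E[X]=\sum_Fm(F)$. The scopes have the same law in both cases, and we condition on them. With probability $1-o(1)$, they satisfy the bounds used in Lemma \ref{weights}, all degrees are $O(\ln n)$, and only $\tO(1)$ pairs of scopes share two or more variables. By convexity, $\Theta(n\ln^2n)$ pairs then share exactly one.

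Let $(2k-1)\alpha>1$. We have
\[
\E[Z^2]=\sum_F\E[m(F)^2]\le\exp\Bigl\{\sum_{F\ne\emptyset\text{ connected}}\E[m(F)^2]\Bigr\}.
\]
By Lemma \ref{moments}(a), the terms of the last sum with $|V(F)|$ above a large constant add up to $o(1)$. Each remaining term is $O(d^{-|V(F)|})$ by Lemma \ref{moments}(b). Those with $|V(F)|\ge2k-1$ add up to $\tO(nd^{1-2k})=o(1)$. A single constraint has $m(F)=0$. Every other $F$ contains two scopes sharing two variables, so there are $\tO(1)$ of them. Hence $\E[Z^2]\to1$, and $Z\to1$ in probability.

Let $(2k-1)\alpha\le1$. Let $\Sigma$ be the sum of $m(F)$ over the pairs $F$ of constraints that share exactly one variable. By (\ref{second}), each term has second moment $\Theta(d^{1-2k})$. So under $\PP$, the sum $\Sigma$ has mean $0$ and variance $s^2=\Theta(nd^{1-2k}\ln^2n)=\Omega(\ln^2n)$. Its forced mean is $\E[Z\Sigma]=s^2$. By invariance, its forced variance can be computed under $\nu^t$. There each term is independent of all but $O(\ln n)$ others, and its second moment grows by a factor of at most $\tau^2$. The variance is therefore $O(s^2\ln n)=o(s^4)$. By Chebyshev's inequality, the event $\Sigma>s^2/2$ separates the two laws.\qed

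\medskip
\noindent\emph{Proof of Claim 5.3.} Let $\alpha\Gamma(r)<1$. In (\ref{beta}), arrange that $\alpha\beta'<1$, and take $\beta<\gamma<\Gamma(r)$. By (\ref{XY}), it suffices to prove $\TV(\nu^t,\pi_Y)\to1$.

Let $I=(P_{1-t},\dots,P_0)$. The following statements hold with probability $1-o(1)$. All near solutions equal $1$ outside $W_1$, and $|W_1|\le3nd^{-\gamma}$. From the scopes alone we can choose a set $V^*$ of $nd^{-\beta-o(1)}$ variables of degree $D$, at mutual distance at least $3$. Let $V^{**}$ consist of those with no neighbour in $W_1$, so that $|V^{**}|\ge|V^*|-|W_1|$. Then
\[
Y=Y_0\prod_{v\in V^{**}}(1+\xi_v),
\]
where $Y_0$ counts the solutions equal to $1$ outside $W_1\setminus V^{**}$, and $\xi_v$ counts the values allowed on all $D$ lines at $v$.

Neither $V^{**}$ nor $Y_0$ changes when the entries of the lines at variables of $V^{**}$ are permuted. Condition on everything except the order of the entries in these lines. The $\xi_v$ are then independent. By the line bound (ii) in Lemma \ref{critical} and the argument for (\ref{bonf}), $\Pr[\xi_v\ge1]=(1+o(1))q$. Thus $Q(\ln(1+\xi_v),1/2)\le1-q/2$. Since $q|V^{**}|\to\infty$, Theorem 5.4 shows that $Q(\ln Y,K)\to0$ for every constant $K$.

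The density $\Lambda$ of $\pi_Y$ with respect to $\nu^t$ is proportional to $1/Y$. So $\nu^t(1/K\le\Lambda\le K)\to0$, while $\nu^t(\Lambda>K)\le1/K$. Hence $\Lambda\to0$ in probability, and the distance tends to $1$.

Now let $r>r_{cr}$ and $\alpha\Gamma(r)>1$. Apply Lemma \ref{weak} with $s=r$ and $1/\alpha<\gamma<\Gamma(r)$. With $\nu^t$-probability $1-o(1)$, no variable is weak. Then Lemma \ref{rigid} with $W=\emptyset$, Lemma \ref{scopes}(d), and Lemma \ref{far} with $N=0$ give $\nu^t(X=1)\to1$. Lemma \ref{stat}(b), applied to the constant function $1$, completes the proof.\qed

\section{Conclusions}

We have shown that a constant number of local sweeps turns a forced instance of Model RB into a filtered one, up to inverse-polynomial error, with the hidden assignment as a uniform solution. This holds for all fixed parameters with $r\ne r_{cr}$, and at $r=r_{cr}$ when $\alpha<1/\Gamma_{cr}$. Thus the exponent $1/(2k-1)$ limits forcing below the threshold, but it does not limit the generation of unbiased benchmarks. The results are asymptotic, and we have not tried to make $L$ small.

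The one case of fixed parameters that we leave open is $r=r_{cr}$ with $\alpha\ge1/\Gamma_{cr}$. There the low-degree variables used in Lemma \ref{critical} are too few for our argument to exclude a second, distant solution. It would be interesting to know whether filtered instances can still be generated in polynomial time.

\end{document}
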